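\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for the\\ Control Function Prentice--Gloeckler Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I give a short, self-contained proof of Theorem 1 of Liu (2023): the control function estimator of the Prentice and Gloeckler (1978) hazard model is consistent and asymptotically normal, and its sandwich variance estimator is consistent. Entities need not be identically distributed, and the only limit theorem the proof imports is the Lindeberg--Feller CLT. I use Liu's five assumptions and make three further conditions explicit: moments are stable across entities, the OLS score is centered and Lindeberg, and the parameter space is taken large enough to have the origin in its interior. A counterexample shows that the theorem is false if the last condition is simply deleted; a moment condition can replace it. I also restore a missing factor in the variance formula.

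\medskip
\noindent\textbf{Keywords}: Control Function, Hazard Model, Complementary Log-Log Model, Generated Regressors, Lindeberg Condition

\noindent\textbf{JEL Classification}: C35, C36, C41
\end{abstract}

\section{Introduction}\label{sec:intro}

A hazard model describes the chance that an event, such as a loan default, happens now given that it has not happened yet. When durations are recorded in whole periods, the usual proportional hazards model is that of Prentice and Gloeckler (1978), a complementary log-log (cloglog) regression with period dummies. An endogenous regressor can be handled by regressing it on instruments and adding a polynomial in the residual to the cloglog regression. Theorem 1 of Liu (2023) gives the large-sample theory of this two-step estimator.

This paper proves that theorem in three steps. First, when the slope coefficients are zero, the second-stage score is a combination of the regressors with bounded weights. A Lindeberg condition on the score therefore passes to the regressors. Second, no entity can then have regressors of order $\sqrt n$, so the mean value theorem shows that the sample Jacobian is almost constant within $O(n^{-1/2})$ of the truth. Third, concavity places the estimator next to the point reached by one Newton step from the truth. Existence, uniqueness, consistency and normality come out together, and the second step has already shown that the estimated Jacobian is consistent.

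The printed theorem needs some care. It does not say at which parameter values the Lindeberg condition is imposed. I impose it on a compact parameter space with the origin in its interior, in line with Liu's remark that this space can be chosen as large as needed. If it is imposed only near the truth, the theorem is false. Assumption \ref{a:implicit} records this reading, along with the moment and first-stage conditions that the original takes for granted.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:theory} states the model, the theorem and some extensions. Section \ref{sec:impl} explains the correction to the variance formula, and Section \ref{sec:concl} concludes. The proof is in Appendix \ref{sec:proof}. The counterexample, on which the proof does not depend, is in Appendix \ref{sec:counter}.

\section{Literature Review}\label{sec:lit}

I first describe existing arguments for estimators of this kind and then credit the ideas that I borrow.

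\subsubsection*{The Control Function Approach}

Rivers and Vuong (1988) study residual inclusion for probit, and Terza et al.\ (2008) advocate it for other nonlinear models. Liu (2023), who credits Palmer with the estimator considered here, supplies the model and the theorem. Tauchmann and Yurkevich (2026) provide software for related estimators.

The only earlier proof of this theorem that I know is Liu's. It verifies five hypotheses of a Z-theorem going back to Huber (1967), using a uniform law of large numbers and differentiation under the expectation. Two steps there need more than is provided. An integrable envelope is inferred from integrability at each parameter value, and equicontinuity at scale $\sqrt n$ is inferred from unscaled uniform convergence.

The textbook alternative is two-step theory (Newey, 1984; Murphy \& Topel, 1985; Newey \& McFadden, 1994, Section 6). One proves identification and consistency, finds an integrable envelope for the Jacobian, applies a uniform law, and linearizes. The standard statements concern IID data. Taylor and Wulff (2026) give a recent probit example whose regularity conditions include IID sampling, domination and consistency.

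The proof below uses no Z-theorem, general uniform law or differentiation under the expectation. It has no separate identification or consistency argument.

\subsubsection*{Direct Arguments for Concave Likelihoods}

Most of my tools are classical. Controlling a Hessian by third derivatives goes back to Cram\'er (1946), and locating a root from the direction of the score on a sphere to Aitchison and Silvey (1958). Concavity of the likelihood is covered by Pratt (1981). The closest antecedents are Fahrmeir and Kaufmann (1985), who control the information matrix of a generalized linear model on shrinking neighborhoods, and Hjort and Pollard (1993), who use convexity to obtain consistency and normality at once.

Their results do not apply as they stand. With a generated polynomial regressor, the index is not linear in the full parameter and the likelihood is not jointly concave. What I add is Lemma \ref{lem:envelope}, which extracts the control needed for this regressor from Liu's Lindeberg condition, and the counterexample.

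\section{Theory}\label{sec:theory}

This section fixes the notation and states exactly what is proved. Throughout, $|\cdot|$ is the Euclidean norm of an array, a prime is a transpose, and $\nabla$ differentiates with respect to $\theta'$.

\subsection{The Instrumented Prentice and Gloeckler (1978) Model}

\subsubsection*{Model Overview}

Entity $i$ is observed in periods $t\le s_i$, where $s_i\le T$ is determined by failure or censoring. The symbol $\sum_t$ denotes a sum over these observed periods. The failure indicator $y_{it}$ and the endogenous regressor $x_{it}$ satisfy
\[
y_{it}=\one(\psi_t+w_{it}'\beta_1+\beta_2x_{it}+u_{it}>0),\qquad x_{it}=z_{it}'\pi+v_{it}.
\]
The instrument vector $z_{it}$ consists of the period dummies $\varphi_t$, the controls $w_{it}$ and the excluded instruments. The control function is $c(v)=p(v)'\beta_3$, with $p(v)=(v,\dots,v^Q)'$.

Write $\beta=(\beta_1',\beta_2,\beta_3')'$, $\gamma=(\psi',\beta')'$ and $\theta=(\pi',\gamma')'$, with true value $\theta_0$. The second-stage regressors and index are
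\[
\xi_{it}(\theta)=\bigl(\varphi_t',\,w_{it}',\,x_{it},\,p(x_{it}-z_{it}'\pi)'\bigr)',\qquad \eta_{it}(\theta)=\xi_{it}(\theta)'\gamma .
\]
An omitted argument means $\theta_0$.

\subsubsection*{Moment Functions}

An observation with outcome $y$ and index $\eta$ has log-likelihood $\ell_y(\eta)$, where
\[
\ell_0(\eta)=-e^\eta,\qquad \ell_1(\eta)=\log\bigl(1-\exp(-e^\eta)\bigr).
\]
Let $\ell_y^{(k)}$ be the $k$-th derivative. The OLS and cloglog scores are
\[
g_{1i}(\theta)=\sum_t z_{it}(x_{it}-z_{it}'\pi),\qquad
g_{2i}(\theta)=\sum_t \ell^{(1)}_{y_{it}}\bigl(\eta_{it}(\theta)\bigr)\,\xi_{it}(\theta).
\]
Stack them as $g_i$ and put $\hat m=(\hat m_1',\hat m_2')'=n^{-1}\sum_{i=1}^n g_i$. The estimator solves $\hat m(\hat\theta)=0$.

\subsection{Root-\texorpdfstring{$n$}{n} Asymptotic Theory}

Call a sequence of random vectors $(X_i)$ \emph{Lindeberg} if
\[
\frac1n\sum_{i=1}^n\E|X_i|^2=O(1)\quad\text{and}\quad
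\frac1n\sum_{i=1}^n\E\bigl[|X_i|^2\one(|X_i|>\epsilon\sqrt n)\bigr]\to0\quad\text{for all }\epsilon>0.
\]
Assumptions \ref{a:setup}--\ref{a:reg} are Liu's, written in the form in which I use them.

\begin{assumption}[Basic Setup]\label{a:setup}
Entities are independent, and $T$ and $\dim\theta$ are fixed. Regressors are strictly exogenous and censoring is independent, in the sense that $u_{it}$ is independent of the event $\{t\le s_i\}$ given $(x_{it},z_{it})$.
\end{assumption}

\begin{assumption}[Full Rank Regressors]\label{a:rank}
$\E\sum_t z_{it}z_{it}'$ and $\E\sum_t\xi_{it}\xi_{it}'$ are finite and nonsingular.\footnote{These moments must be pooled over periods, since the dummies make any single-period matrix singular when $T>1$. I normalize all sample sums by $n$.}
\end{assumption}

\begin{assumption}[Instrument Conditional Independence]\label{a:indep}
Given $v_{it}$, the error $u_{it}$ is independent of $z_{it}$.
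\end{assumption}

\begin{assumption}[Control Function Specification]\label{a:cf}
Given $v_{it}$, the variable $u_{it}-c(v_{it})$ is standard Gumbel.
\end{assumption}

\begin{assumption}[Regularity Conditions]\label{a:reg}
$\theta_0$ is interior to a compact parameter space $\Theta$. For each $\theta\in\Theta$, the coordinates of $g_{2i}(\theta)$ have finite means and variances and satisfy the usual Lindeberg condition.
\end{assumption}

\begin{assumption}[Conditions Made Explicit]\label{a:implicit}\hfill
\begin{itemize}
\item[(a)] The matrices $G=\E[\nabla g_i(\theta_0)]$ and $\Omega=\E[g_i(\theta_0)g_i(\theta_0)']$ are finite and do not depend on $i$. For each $\theta$, the means and variances in Assumption \ref{a:reg} are bounded in $i$.
\item[(b)] $\E g_{1i}(\theta_0)=0$, and $(g_{1i}(\theta_0))$ is Lindeberg.
\item[(c)] The origin is interior to $\Theta$.
\end{itemize}
\end{assumption}

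\begin{rem}\label{rem:lind}
Part (a) is how I read Liu's population moments, which carry no entity index. For IID entities it says only that $G$ and $\Omega$ exist. The usual Lindeberg condition for scalars $X_i$ is
\[
\sigma_n^{-2}\sum_{i\le n}\E\bigl[(X_i-\E X_i)^2\one(|X_i-\E X_i|>\epsilon\sigma_n)\bigr]\to0,\qquad \sigma_n^2=\sum_{i\le n}\operatorname{Var}X_i .
\]
Under (a), $\sigma_n^2=O(n)$ and the means are bounded. Hence $(g_{2i}(\theta))$ is Lindeberg in the sense above for every $\theta\in\Theta$.
\end{rem}

\begin{rem}
Part (b) is the OLS behavior that Liu's proof treats as given. Its first half says that $\pi_0$ is the regression coefficient in the estimation sample. Its second half is automatic for IID entities. In general it is necessary: the theorem's conclusions imply $\sqrt n\,\hat m_1(\theta_0)\dto N(0,\Omega_{11})$, and for independent centered summands with a common variance this forces the Lindeberg condition (Feller, 1971, Section XV.6).
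\end{rem}

\begin{rem}
Liu leaves $\theta$ unrestricted in the Lindeberg condition, and his Remark 7 allows $\Theta$ to be enlarged at will. On that reading, (c) costs nothing. If $\Theta$ is instead an arbitrary fixed compact set, the theorem is false (Appendix \ref{sec:counter}). Proposition \ref{prop:local} gives a repair for that case.
\end{rem}

Define
\begin{equation}\label{eq:weights}
d_{it}=\ell^{(2)}_{y_{it}}(\eta_{it}),\qquad
\bar d_{it}=-d_{it}\sum_{q=1}^Q q\,\beta_{3q}v_{it}^{q-1}.
\end{equation}
With $h=e^{\eta_{it}}$, the weight $d_{it}$ is $-h$ if $y_{it}=0$ and $h(e^h-he^h-1)/(e^h-1)^2$ if $y_{it}=1$. Let $Z$ and $\widehat\Xi$ have rows $z_{it}'$ and $\xi_{it}(\hat\theta)'$. Let $\widehat D$ and $\widetilde D$ be the diagonal matrices of the weights $d_{it}$ and $\bar d_{it}$ evaluated at $\hat\theta$.

\begin{thm}[Consistency and Asymptotic Normality]\label{thm:main}
Suppose that Assumptions \ref{a:setup}--\ref{a:implicit} hold. With probability tending to one, $\hat m$ has exactly one zero $\hat\theta$, and it lies in $\Theta$. It is consistent, and
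\[
\sqrt n(\hat\theta-\theta_0)\dto N(0,V),\qquad V=G^{-1}\Omega(G^{-1})',\qquad
G=\E\sum_t\begin{bmatrix}-z_{it}z_{it}'&0\\ \bar d_{it}\xi_{it}z_{it}'&d_{it}\xi_{it}\xi_{it}'\end{bmatrix}.
\]
Each of $\nabla\hat m(\theta_0)$, $\nabla\hat m(\hat\theta)$ and
\[
\widehat G=\frac1n\begin{bmatrix}-Z'Z&0\\ \widehat\Xi'\widetilde DZ&\widehat\Xi'\widehat D\widehat\Xi\end{bmatrix}
\]
converges in probability to $G$. Substituting any of them for $G$, and any consistent $\widehat\Omega$ for $\Omega$, gives a consistent estimator of $V$. The matrix $\widehat G$ is invertible whenever $Z'Z$ and $\widehat\Xi'\widehat\Xi$ are.
\end{thm}

\begin{proof}
See Appendix \ref{sec:proof}.
\end{proof}

\subsection{Extensions}

\subsubsection{Arbitrary Parameter Spaces}

Assumption \ref{a:implicit}(c) serves only to bound the size of the regressors. One can assume such a bound directly.

\begin{prop}\label{prop:local}
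Suppose that $\sum_t\{|\xi_{it}|+|z_{it}|(1+|v_{it}|)^{Q-1}\}$ is Lindeberg. Then Theorem \ref{thm:main} holds without Assumption \ref{a:implicit}(c), and the conditions on $g_{2i}(\theta)$ are needed only at $\theta_0$.
\end{prop}

The proof is at the end of Appendix \ref{sec:proof}. For IID entities satisfying Assumption \ref{a:rank}, the hypothesis reduces to $\E\sum_t|z_{it}|^2v_{it}^{2Q-2}<\infty$. It then holds automatically if $Q=1$ or if the instruments are bounded.

\subsubsection{Other Sampling Schemes}

The matrices in Assumption \ref{a:implicit}(a) may vary with $i$, provided that their averages converge to $G$ and $\Omega$ and that $G$ is nonsingular. The proof uses only these limits and the negative definiteness of the diagonal blocks of $G$. The first stage may also include periods after $s_i$, provided that the assumptions hold for the enlarged $g_{1i}$ and its sample Jacobian converges in probability to $G_{11}$.

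\section{Implementation}\label{sec:impl}

Liu's formula for $\bar d_{it}$ omits the factor $q$ in \eqref{eq:weights}, which comes from differentiating $v^q$. This changes $G$ whenever the true control function is nonlinear. In that case,
\[
\sum_{q\ge2}(q-1)\beta_{3q}v_{it}^{q-1}=\xi_{it}'a\quad\text{for some fixed }a\ne0.
\]
Subtract the printed $G_{21}$ from the correct one and add up the columns belonging to the period dummies. The result is $-G_{22}a\neq0$. Analytic standard errors should therefore use \eqref{eq:weights}. This observation concerns the printed formula; I have not examined the code of Liu's \texttt{ivcloglog} command.

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{a:setup}--\ref{a:implicit}, the large-sample theory of the instrumented Prentice and Gloeckler model follows from a bound on the largest observation, concavity and the central limit theorem. The bound comes from the Lindeberg condition itself when the parameter space has the origin in its interior. For smaller parameter spaces, some additional restriction is needed in general, and Proposition \ref{prop:local} supplies one.

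\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Aitchison, J., \& Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics}, 29, 813--828.

Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

Fahrmeir, L., \& Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Annals of Statistics}, 13, 342--368.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

Hjort, N. L., \& Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium}, 1, 221--233.

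Liu, W. (2023). A theory guide to using control functions to instrument hazard models. arXiv:2312.03165.

Murphy, K. M., \& Topel, R. H. (1985). Estimation and inference in two-step econometric models. \emph{Journal of Business \& Economic Statistics}, 3, 370--379.

Newey, W. K. (1984). A method of moments interpretation of sequential estimators. \emph{Economics Letters}, 14, 201--206.

Newey, W. K., \& McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4, 2111--2245.

Pratt, J. W. (1981). Concavity of the log likelihood. \emph{Journal of the American Statistical Association}, 76, 103--106.

Prentice, R. L., \& Gloeckler, L. A. (1978). Regression analysis of grouped survival data with application to breast cancer data. \emph{Biometrics}, 34, 57--67.

Rivers, D., \& Vuong, Q. H. (1988). Limited information estimators and exogeneity tests for simultaneous probit models. \emph{Journal of Econometrics}, 39, 347--366.

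Tauchmann, H., \& Yurkevich, E. (2026). xtdhazard and cfbinout: Using internal instruments for addressing unobserved heterogeneity in the discrete-time hazard model. \emph{Stata Journal}, forthcoming.

Taylor, L., \& Wulff, J. N. (2026). Plausibly exogenous instruments in probit models: Sensitivity bounds for average partial and interaction effects. arXiv:2611.23438.

Terza, J. V., Basu, A., \& Rathouz, P. J. (2008). Two-stage residual inclusion estimation: Addressing endogeneity in health econometric modeling. \emph{Journal of Health Economics}, 27, 531--543.

Van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.\par
\endgroup

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

I use the Lindeberg--Feller CLT in the following form (Van der Vaart, 1998, Proposition 2.27). If $(X_i)$ is independent, centered and Lindeberg, and $n^{-1}\sum_i\E X_iX_i'\to\Omega$, then $n^{-1/2}\sum_iX_i\dto N(0,\Omega)$. Constants $C$ may change from line to line but do not depend on $i$, $t$ or $n$.

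\subsection*{Two Facts about Lindeberg Sequences}

Bounded sequences are Lindeberg. The property is preserved by constant multiples, by domination and by finite sums, the last because
\[
|X+Y|^2\one(|X+Y|>2a)\le4|X|^2\one(|X|>a)+4|Y|^2\one(|Y|>a).
\]

\begin{lem}\label{lem:lind}
Let $(B_i)$ be nonnegative and Lindeberg.
\begin{itemize}
\item[(a)] $\max_{i\le n}B_i=o_p(\sqrt n)$.
\item[(b)] If the pairs $(Y_i,B_i)$ are independent, $|Y_i|\le B_iW_i$ and $n^{-1}\sum_i\E W_i^2\le C$, then $n^{-1}\sum_i(Y_i-\E Y_i)\pto0$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $\epsilon>0$ and put $L_n=n^{-1}\sum_i\E[B_i^2\one(B_i>\epsilon\sqrt n)]$, which tends to zero. Part (a) follows from $\Pr(\max_iB_i>\epsilon\sqrt n)\le L_n/\epsilon^2$. For (b), the centered average of $Y_i\one(B_i\le\epsilon\sqrt n)$ has mean square at most $C\epsilon^2$. The centered average of the remainder has expected norm at most $2\sqrt{CL_n}$, by Cauchy--Schwarz. Let $n\to\infty$ and then $\epsilon\to0$.
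\end{proof}

\subsection*{The Cloglog Link}

With $h=e^\eta$, every derivative of $\ell_0$ equals $-h$, while
\[
\ell_1^{(1)}(\eta)=f(h),\qquad f(h)=\frac h{e^h-1}=\Bigl(\sum_{k\ge0}\frac{h^k}{(k+1)!}\Bigr)^{-1}.
\]
The function $f$ is smooth on $[0,\infty)$ and has a negative derivative. It decays exponentially, as do its derivatives. Since $d/d\eta=h\,d/dh$, the first three derivatives of $\ell_1$ are bounded. Hence $\ell_y^{(2)}<0$ for both $y$, and
\begin{equation}\label{eq:link}
\bigl|\ell^{(k)}_{y_{it}}(\eta_{it}+a)\bigr|\le CH_{it}\quad(|a|\le1,\ k=1,2,3),\qquad H_{it}=1+(1-y_{it})e^{\eta_{it}}.
\end{equation}

Let $\E_{it}$ denote expectation given $(x_{it},z_{it})$ and $t\le s_i$. Conditioning on $(x_{it},z_{it})$ is the same as conditioning on $(v_{it},z_{it})$. By Assumptions \ref{a:setup}, \ref{a:indep} and \ref{a:cf}, $u_{it}-c(v_{it})$ is therefore standard Gumbel under $\E_{it}$. So $y_{it}=0$ has conditional probability $e^{-h}$, where now $h=e^{\eta_{it}}$. This gives
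\begin{equation}\label{eq:cond}
\E_{it}\,\ell^{(1)}_{y_{it}}(\eta_{it})=(1-e^{-h})f(h)-he^{-h}=0,\qquad
\E_{it}H_{it}^2\le2+2h^2e^{-h}\le4.
\end{equation}

\subsection*{Main Proof}

\subsubsection*{Part 1 -- The Size of the Regressors}

Put $b_{it}=(1+|x_{it}|+|z_{it}|)^Q$ and $B_i=\sum_tb_{it}$.

\begin{lem}\label{lem:envelope}
$(B_i)$ is Lindeberg.
\end{lem}

\begin{proof}
By Remark \ref{rem:lind} and Assumption \ref{a:implicit}(c), $(g_{2i}(\pi,\psi,\beta))$ is Lindeberg at every point near the origin. Let $\iota_j$ denote a $j$-th unit vector, and take $\delta>0$ and $\pi$ small. Changing only $\psi_t$ isolates period $t$: the last coordinate of $g_{2i}(\pi,\delta\iota_t,0)-g_{2i}(\pi,0,0)$ is
\[
\bigl\{\ell^{(1)}_{y_{it}}(\delta)-\ell^{(1)}_{y_{it}}(0)\bigr\}\,\one(t\le s_i)\,(x_{it}-z_{it}'\pi)^Q .
\]
The factor in braces takes one of two nonzero values. Thus $\one(t\le s_i)|x_{it}-z_{it}'\pi|^Q$ is Lindeberg. Apply this with $\pi=0$ and with each $\pi=\delta\iota_j$. Since $\delta|z_{it,j}|\le|x_{it}|+|x_{it}-\delta z_{it,j}|$, we have
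\[
b_{it}\le C\Bigl(1+|x_{it}|^Q+\sum_j|x_{it}-\delta z_{it,j}|^Q\Bigr).
\]
Summing over the at most $T$ observed periods proves the claim.
\end{proof}

\subsubsection*{Part 2 -- The Jacobian}

I claim that, for every fixed $M$,
\begin{equation}\label{eq:jac}
\sup_{\theta\in N_n}|\nabla\hat m(\theta)-G|\pto0,\qquad N_n=\{\theta:|\theta-\theta_0|\le M/\sqrt n\}.
\end{equation}
The product rule gives $\nabla g_{2i}=A_i+K_i$, where
\[
A_i(\theta)=\sum_t\ell^{(2)}_{y_{it}}\bigl(\eta_{it}(\theta)\bigr)\,\xi_{it}(\theta)\nabla\eta_{it}(\theta),\qquad
K_i(\theta)=\sum_t\ell^{(1)}_{y_{it}}\bigl(\eta_{it}(\theta)\bigr)\,\nabla\xi_{it}(\theta).
\]
Both $\xi_{it}(\theta)$ and $\eta_{it}(\theta)$ are polynomials in $\theta$ of bounded degree, with coefficients at most $Cb_{it}$ in size. As $b_{it}\geq1$, it follows that for $|\theta-\theta_0|\le1$,
\begin{equation}\label{eq:poly}
|\xi_{it}(\theta)|+|\nabla\xi_{it}(\theta)|+|\nabla\eta_{it}(\theta)|\le Cb_{it},\qquad
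|\nabla^2\xi_{it}(\theta)|+|\nabla^2\eta_{it}(\theta)|\le Cb_{it}^2 .
\end{equation}
Put $W_i=\sum_tH_{it}b_{it}$. By \eqref{eq:cond}, $\E W_i^2\le4T\,\E B_i^2$.

\emph{At the truth.} By \eqref{eq:link} and \eqref{eq:poly}, each of $A_i(\theta_0)$, $K_i(\theta_0)$ and $\sum_tz_{it}z_{it}'$ has norm at most $CB_iW_i$. By Lemma \ref{lem:lind}(b), the average of each differs from its expectation by $o_p(1)$. In particular, $\nabla\hat m(\theta_0)\pto G$.

\emph{Near the truth.} By \eqref{eq:poly} and Lemma \ref{lem:lind}(a), with probability tending to one, every observed index satisfies
\[
\sup_{\theta\in N_n}|\eta_{it}(\theta)-\eta_{it}|\le CM\max_{j\le n}B_j/\sqrt n\le1.
\]
On this event, \eqref{eq:link}, \eqref{eq:poly} and the product rule give
\[
|\nabla A_i(\theta)|+|\nabla K_i(\theta)|\le C\sum_tH_{it}b_{it}^3\le CB_i^2W_i\qquad(\theta\in N_n).
\]
The mean value inequality then yields
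\begin{equation}\label{eq:osc}
\sup_{\theta\in N_n}\frac1n\sum_i\bigl(|A_i(\theta)-A_i(\theta_0)|+|K_i(\theta)-K_i(\theta_0)|\bigr)
\le CM\,\frac{\max_iB_i}{\sqrt n}\cdot\frac1n\sum_iB_iW_i .
\end{equation}
The last average has bounded expectation, so the right side is $o_p(1)$. Since $\nabla g_{1i}$ does not depend on $\theta$, this proves \eqref{eq:jac}.

\emph{The form of $G$.} By \eqref{eq:cond}, $\E K_i(\theta_0)=0$. Also
\[
\nabla\eta_{it}=\Bigl(-\sum_qq\beta_{3q}v_{it}^{q-1}z_{it}',\ \ \xi_{it}'\Bigr),
\]
so $G$ has the stated form. Its diagonal blocks $G_{11}$ and $G_{22}$ are negative definite, by Assumption \ref{a:rank} and because $d_{it}<0$. Being block triangular, $G$ is invertible.

\subsubsection*{Part 3A -- The Estimator}

Let $\theta^*=(\pi^{*\prime},\gamma^{*\prime})'=\theta_0-G^{-1}\hat m(\theta_0)$. The vectors $g_i(\theta_0)$ are independent, and they are centered and Lindeberg by \eqref{eq:cond}, Remark \ref{rem:lind} and Assumption \ref{a:implicit}(b). The CLT gives $\sqrt n(\theta^*-\theta_0)\dto N(0,V)$. It remains to show that $\hat m$ has a unique zero and that this zero is within $o_p(n^{-1/2})$ of $\theta^*$.

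Integrate $\nabla\hat m$ along the segment from $\theta_0$ to $\theta^*+a/\sqrt n$. Since $\sqrt n(\theta^*-\theta_0)=O_p(1)$ and \eqref{eq:jac} holds for every $M$,
\begin{equation}\label{eq:lin}
\sqrt n\,\hat m(\theta^*+a/\sqrt n)=Ga+o_p(1)\quad\text{uniformly in }|a|\le2.
\end{equation}
The function $\hat m_1$ is affine in $\pi$, with slope $G_{11}+o_p(1)$. With probability tending to one it has a unique zero $\hat\pi$, and \eqref{eq:lin} at $a=0$ gives $\hat\pi=\pi^*+o_p(n^{-1/2})$.

Fix $\epsilon\in(0,1)$. By \eqref{eq:lin}, uniformly over $|r|=\epsilon$,
\[
r'\sqrt n\,\hat m_2(\hat\pi,\gamma^*+r/\sqrt n)=r'G_{22}r+o_p(1).
\]
With probability tending to one, this is negative for all such $r$. But $\hat m_2(\hat\pi,\cdot)$ is the gradient of the average second-stage log-likelihood. That function therefore increases inward at every boundary point of the ball $|\gamma-\gamma^*|\le\epsilon/\sqrt n$. Its maximizer $\hat\gamma$ on the ball is interior, and so $\hat m_2(\hat\pi,\hat\gamma)=0$.

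The function is concave in $\gamma$ because $\ell_y^{(2)}<0$, and its Hessian at $\hat\gamma$ is $G_{22}+o_p(1)$. A concave function with a negative definite Hessian at one stationary point has no other. Since $\epsilon$ was arbitrary, $\sqrt n(\hat\theta-\theta^*)\pto0$. This gives asymptotic normality and consistency, and hence $\Pr(\hat\theta\in\Theta)\to1$.

\subsubsection*{Part 3B -- The Variance Estimator}

Since $\hat\theta-\theta_0=O_p(n^{-1/2})$, \eqref{eq:jac} gives $\nabla\hat m(\hat\theta)\pto G$. The matrix $\widehat G$ is $\nabla\hat m(\hat\theta)$ with the term $n^{-1}\sum_iK_i(\hat\theta)$ removed. By \eqref{eq:osc}, that term equals $n^{-1}\sum_iK_i(\theta_0)+o_p(1)$, which is $o_p(1)$ by Part 2. Thus $\widehat G\pto G$, and the estimators of $V$ are consistent by continuity. Finally, $\widehat D$ has a negative diagonal, so both diagonal blocks of $\widehat G$ are negative definite when $Z$ and $\widehat\Xi$ have full column rank.\qed

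\subsection*{Proof of Proposition \ref{prop:local}}

Redefine $b_{it}=|\xi_{it}|+|z_{it}|(1+|v_{it}|)^{Q-1}$, so that $b_{it}\ge|z_{it}|\ge1$. The conclusion of Lemma \ref{lem:envelope} is now the hypothesis. By Lemma \ref{lem:lind}(a), with probability tending to one, $|z_{it}'(\pi-\pi_0)|\le1$ for all observations and all $\theta\in N_n$. On that event,
\[
|\xi_{it}(\theta)|\le C|\xi_{it}|,\qquad|\nabla^k\xi_{it}(\theta)|\le C|z_{it}|^k(1+|v_{it}|)^{Q-1}\le Cb_{it}^k\quad(k=1,2).
\]
At $\theta_0$ these bounds always hold. Since $\eta_{it}(\theta)=\xi_{it}(\theta)'\gamma$, they give \eqref{eq:poly} wherever it was used. Parts 2 and 3 are otherwise unchanged.\qed

\section{A Counterexample for Small Parameter Spaces}\label{sec:counter}

The example below has a heavy-tailed control variable. A small error in its first-stage coefficient reverses the sign of the fitted index for enough entities to overwhelm the score.

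\begin{prop}
There is an IID model with $T=1$ and $Q=6$ that satisfies Assumptions \ref{a:setup}--\ref{a:reg} and \ref{a:implicit}(a,b), but in which no sequence with $\Pr(\hat m(\hat\theta)=0)\to1$ has $\hat\theta-\theta_0=O_p(n^{-1/2})$.
\end{prop}

\begin{proof}
Let $v$ be symmetric with $\Pr(|v|>a)=a^{-15}$ for $a\ge1$. Let $z_2$ be uniform on $[-1,1]$ and $\varepsilon$ standard Gumbel, with all three independent. There is no censoring. Set
\[
w=v^6-|v|\ge0,\quad z=(1,w,z_2)',\quad x=z_2+v,\quad u=v^6+\varepsilon,\quad y=\one(-w+u>0).
\]
The true index is $\eta=|v|$. Let $\Theta$ be the closed ball of radius $1/2$ about $\theta_0$. On it, the coefficient $\beta_{36}$ of $v^6$ is at least $1/2$. Write $\pi_w$ for the first-stage coefficient on $w$, whose true value is zero.

\emph{The assumptions hold.} Assumptions \ref{a:setup}, \ref{a:indep} and \ref{a:cf} hold by construction. The rank conditions hold because $z_2$ is independent of $v$ and $|v|$ is not a polynomial on $\{|v|\ge1\}$. Symmetry gives $\E zv=0$. The moments in Assumption \ref{a:rank} and $\Omega$ are finite because $\E v^{14}<\infty$ and \eqref{eq:cond} holds.

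Fix $\theta\in\Theta$. The outcome $y=0$ has conditional probability $\exp(-e^{|v|})$, which outweighs the exponential of any polynomial in $|v|$. It therefore contributes finitely to $\E|g_2(\theta)|^2$ and to $G$. On $y=1$ there are two cases. If $\pi_w=0$, then $|g_2(\theta)|\le Cv^6$. If $\pi_w\ne0$, then $\eta(\theta)\sim\beta_{36}\pi_w^6v^{36}$ as $|v|\to\infty$, and the decay of $\ell_1^{(1)}$ makes $g_2(\theta)$ bounded. So the variance is finite, which for IID data gives Assumption \ref{a:reg}. The decay of $\ell_1^{(1)}(|v|)$ and $\ell_1^{(2)}(|v|)$ likewise makes $G$ finite.

\emph{The conclusion fails.} Suppose that such a sequence $\hat\theta$ exists, and write $\hat\eta_i=\eta_i(\hat\theta)$. The score equation for $w$ is
\begin{equation}\label{eq:wscore}
\sum_i\ell^{(1)}_{y_i}(\hat\eta_i)\,w_i=0.
\end{equation}
By the usual OLS limit, $\sqrt n\,\hat\pi_w$ is asymptotically normal with positive variance. Put $a_n=n^{1/19}$. Uniformly over entities with $|v_i|\le2a_n$, the residual satisfies $\hat v_i-v_i=-\hat\pi_ww_i+O_p(n^{-1/2})=o_p(1)$. Expanding $\hat v_i^6$ gives, uniformly over the same entities,
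\begin{equation}\label{eq:shift}
\hat\eta_i=|v_i|-6\hat\pi_wv_i^5w_i\,(1+o_p(1))+O_p(n^{-1/2})\,v_i^6 .
\end{equation}

First take the entities with $|v_i|\le\log n$. At the truth, their contribution to \eqref{eq:wscore} is centered with variance $O(n)$, by \eqref{eq:cond}. By \eqref{eq:shift}, their indices move by $O_p(n^{-1/2}\log^{11}n)$. Since $\sum_iH_iw_i=O_p(n)$, \eqref{eq:link} shows that their contribution at $\hat\theta$ is $O_p(\sqrt n\log^{11}n)$.

With probability at least $1-ne^{-n}$, all the other entities have $y_i=1$ and contribute nonnegative terms. Among them, take those with $a_n\le|v_i|\le2a_n$ and $v_i\hat\pi_w>0$. For each sign of $v_i$, the number in this range is binomial with mean a positive constant times $n^{4/19}$. So there are at least $n^{4/19}/C$ such entities, with probability tending to one.

For each of them and large $n$, we have $w_i\ge n^{6/19}/2$ and
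\[
\hat\pi_wv_i^5w_i\ge\tfrac12\,|\sqrt n\,\hat\pi_w|\,n^{3/38},\qquad|v_i|\le2n^{2/38}.
\]
By \eqref{eq:shift}, with probability tending to one they all have $\hat\eta_i<0$, and hence $\ell_1^{(1)}(\hat\eta_i)\ge1/(e-1)$. Together they contribute at least $n^{10/19}/C$. This dominates $\sqrt n\log^{11}n$, which contradicts \eqref{eq:wscore}.
\end{proof}

\end{document}
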